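# Confidence intervals for the expected prediction error of empirical risk minimizers by using signed fold weights

Claude

*Autonomous unpublished manuscript*

**Abstract** $K$-fold cross-validation estimates the expected prediction error of a learner trained on $N-m$ of the $N$ observations, where $m=N/K$. For arbitrary black-box learners, valid tests about this quantity are known to have little power. We construct confidence intervals for it when the learner exactly minimizes a penalized empirical risk with a bounded loss. A small positive weight on the validation fold gives the lower limit, and a small negative weight gives the upper limit. Coverage holds in finite samples, with no assumption of stability, convexity or limited capacity. Under a regularity condition that is needed only for the length, $B$ fits give expected length $O(\rho+\rho^{1/2}B^{-a/K})$ for every $a<1$, where $\rho=\min(1,\sqrt N/m)$. For procedures that refit on reweighted data and have such coverage, the same expression with any $a>1$ is a worst-case lower bound over regular problems. Without negative weights, their worst-case length does not tend to zero.

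**Keywords** Confidence interval · Empirical risk minimization · $K$-fold cross-validation · Negative weight · Prediction error

## 1 Introduction

A claim about a learning method, as opposed to one fitted model, concerns its prediction error averaged over training samples. Cross-validation estimates this expected prediction error, but the uncertainty of the estimate has long been difficult to assess (Dietterich 1998; Nadeau and Bengio 2003; Bengio and Grandvalet 2004). Normal approximations hold under stability conditions (Austern and Zhou 2020). The intervals of Bayle et al. (2020), Bates et al. (2024) and Du et al. (2026) are designed for the error of the models actually fitted. For the expected error at training size $n$, Luo and Barber (2024) proved an impossibility theorem: a black-box test that is valid for all learners has little power unless the number $N$ of observations is many times $n$.

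Fushiki (2011), building on Burman (1989) and Yanagihara et al. (2006), studied a version of $K$-fold cross-validation in which the validation fold stays in the fit with a weight $\lambda\in[0,1]$. He found the weight that removes the leading bias in regular parametric models. He also observed that this version had the smallest variance in his experiments, and that it could be too optimistic when the fit was unstable.

We extend his family to $\lambda<0$ and use it for interval estimation. The learner is any exact minimizer of a penalized empirical risk with a bounded loss. Our intervals are valid in finite samples for every such learner and every distribution, and they are short when the problem is regular in the sense of Sect. 2. Regular problems include Vapnik–Chervonenkis (VC) classes and some regression models whose dimension is proportional to $N$. Among refitting procedures with the same validity, we determine the best worst-case length over regular problems, for $N/2\le n<N$.

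1. Intervals of vanishing length exist if and only if $(N-n)/\sqrt N\to\infty$.
2. For fixed $K$ and a bounded number of fits, the optimal length is of order $N^{-1/4}$.
3. For fixed $K$ and unlimited fits, it is of order $N^{-1/2}$. For every $\gamma>0$, $N^{K/4+\gamma}$ fits attain this order and $N^{K/4-\gamma}$ fits do not.
4. With nonnegative weights, which cover all forms of cross-validation and the nonparametric bootstrap, the length cannot vanish.

Negative weights appear earlier in Rademacher and maximum discrepancy penalties (Koltchinskii 2001; Bartlett et al. 2002). Those penalties control the gap between training and prediction error, and the resulting intervals do not shrink when the gap persists. Wild refitting (Wainwright 2025; Hu and Simchi-Levi 2026) uses perturbed fits to bound the excess risk of one fitted model, which is a different target.

Our proofs use two known ideas. The first is to control a derivative through the concentration of a concave optimal value. It is standard in statistical mechanics (Panchenko 2013), and Chatterjee (2014) used a related argument for least squares. The second is reverse hypercontractivity (Mossel et al. 2013), of which we prove a version for subsampling.

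Section 2 defines the target and the weighted fits. Section 3 gives the intervals and the lower bounds, and Sect. 4 verifies regularity in three examples. Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 Problem formulation

Let $\mathcal D=\{z_1,\dots,z_N\}$ be an i.i.d. sample from an unknown distribution $F$. A *problem* consists of $F$, an arbitrary parameter set $\Theta$, a loss $\Psi(z;\theta)$ and a penalty $\mathrm{pen}(\theta)$. The penalty may depend on the sample size but not on the data. The *fit* with weights $w\in\mathbb R^N$ is

$$\hat\theta(w)\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\sum_{i=1}^N w_i\Psi(z_i;\theta)+\mathrm{pen}(\theta)\Big\}.\tag{1}$$

Ties are broken by any rule that ignores observations of weight zero. Measurability is assumed throughout. Coverage requires only the following condition.

**(C.1)** $0\le\Psi\le1$, the penalty is bounded below, and the minima in (1) are attained.

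Fix $1\le m\le N/2$, and put

$$n=N-m,\qquad K=N/m,\qquad \rho=\min(1,\sqrt N/m).$$

A *split* divides $\mathcal D$ into a training part $S$ of size $n$ and a validation part $T$ of size $m$. Let $\hat\theta_\lambda$ be the fit with weight $1$ on $S$ and weight $\lambda\in\mathbb R$ on $T$. With $R(\theta)=\int\Psi(z;\theta)\,\mathrm dF(z)$, the prediction error and the expected prediction error are

$$s_n=R(\hat\theta_0),\qquad \mu_n=\mathrm E(s_n).$$

Our target is $\mu_n$. The validation error at weight $\lambda$ is

$$e(\lambda)=\frac1m\sum_{z\in T}\Psi(z;\hat\theta_\lambda).$$

When $K$ is an integer, let $\mathrm{CV}^{\mathrm E}_{N,K}(\lambda)$ be the average of $e(\lambda)$ over the $K$ folds. For $\mathrm{pen}=0$ and $0\le\lambda\le1$, this is the second family of Fushiki (2011). At $\lambda=0$ it is ordinary $K$-fold cross-validation, whose expectation is $\mu_n$.

A *refitting procedure* observes $\mathcal D$ and requests finitely many fits, choosing the weights adaptively and possibly at random. For each fit it receives the function $\Psi(\cdot\,;\hat\theta(w))$ and the value of the penalty. It has no other information about the problem, and it returns an interval. We call it *honest at level* $1-\alpha$ if the interval contains $\mu_n$ with probability at least $1-\alpha$ in every problem satisfying (C.1).

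We evaluate the length on problems that are *regular*, meaning that they also satisfy the next condition. The procedure does not need to know whether it holds.

**(C.2)** There is a number $\mu^*\in[0,1]$ such that, for all $x\ge0$ and all $\lambda$,

$$\log\mathrm E\exp\{x|e(\lambda)-\mu^*|\}\le M\,(1+x|\lambda|+x^2/m).$$

The constant $M$ is held fixed as $N$ varies, while $\mu^*$ may change. The condition says that the validation error fluctuates by $O(m^{-1/2})$ and responds to the weight by $O(|\lambda|)$. Since $|e(\lambda)-\mu^*|\le1$, it suffices to check it for $\lambda$ in a fixed neighborhood of zero.

## 3 Interval estimation by weighted cross-validation

The minimum value in (1) is concave in $\lambda$, with slope $m\,e(\lambda)$. For an unstable learner, the slope at zero can vary greatly from sample to sample. The minimum value itself, however, changes by at most one when a training observation is replaced. Its difference quotients on the two sides of zero are therefore concentrated, and they enclose the slope at zero. This leads to the first interval. Write

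$$\sigma^2(\lambda)=\frac{n}{\lambda^2m^2}+\frac1{4m}.$$

**Theorem 1** *Assume* (C.1), *and let $\lambda>0$ and $0<\delta<1/2$. With probability at least $1-2\delta$,*

$$e(\lambda)-\sigma(\lambda)\sqrt{2\log(1/\delta)}\ \le\ \mu_n\ \le\ e(-\lambda)+\sigma(\lambda)\sqrt{2\log(1/\delta)}.$$

*If $K$ is an integer, the same holds with $\mathrm{CV}^{\mathrm E}_{N,K}(\pm\lambda)$ in place of $e(\pm\lambda)$. If* (C.2) *also holds and $\lambda=\sqrt\rho$, then either interval, intersected with $[0,1]$, has expected length at most $C\sqrt\rho$, where $C$ depends only on $M$ and $\delta$.*

For fixed $K$, two fits thus give length $O(N^{-1/4})$. A root-$N$ interval needs weights of order $N^{-1/2}$, and at such weights $\sigma(\lambda)$ does not vanish. We therefore replace this worst-case variability by the variability observed over repeated splits.

Choose $0<a<1$, $0<\delta<1/8$ and an integer $B\ge1$, and set

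$$p=\frac{1+a}{2K},\qquad q=\frac{1-a}{4K},\qquad \eta=\frac17\log\frac4{3+a},\qquad \lambda_1=\sqrt\rho,\qquad \lambda_2=\frac{2\sqrt N}{\eta m},$$

$$\epsilon=\min\Big[1,\ \delta^{-p/q}\Big\{\frac{8\log(1/\delta)}B\Big\}^p\Big],\qquad h=\frac{\sqrt N}{4m}+\frac{(1/q+1/2)\log(1/\delta)+\log2}{\sqrt N}.$$

Draw $B+1$ splits independently and uniformly at random, and let $e_0,\dots,e_B$ be their validation errors. Define

$$I_1^\pm=e_0(\mp\lambda_1)\pm\sigma(\lambda_1)\Big\{\sqrt{2\log(1/\delta)}+\sqrt{2\log(1/\epsilon)}\Big\},$$

$$I_2^\pm=\pm\frac1{2\sqrt N}\log\Big[\frac1B\sum_{j=1}^B\exp\big\{\pm2\sqrt N\,e_j(\mp\lambda_2)\big\}\Big]\pm h.$$

The final interval mixes these limits and uses $2B+2$ fits:

$$I=[I^-,I^+]\cap[0,1],\qquad I^\pm=\epsilon I_1^\pm+(1-\epsilon)I_2^\pm.\tag{2}$$

The limits $I_2^\pm$ account for all training samples except a fraction $\epsilon$ in each tail. The coarser limits $I_1^\pm$ account for those tails.

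**Theorem 2** *Assume* (C.1).

1. *With probability at least $1-8\delta$, the interval $I$ contains $\mu_n$.*
2. *Suppose that $\epsilon<1/2$, and put $h'=\log(1/\epsilon)/(p\sqrt N)$. On the same event, the distribution of $s_n$ gives mass at least $1-2\epsilon$ to $[I_2^--h',\,I_2^++h']$.*
3. *If* (C.2) *also holds, then*
$$\mathrm E|I|\le C\big(\rho+\sqrt\rho\,B^{-a/K}\big).$$
*The interval in part 2, intersected with $[0,1]$, then has expected length at most $C\rho\{1+\log(1/\epsilon)\}$. The constant $C$ depends only on $M$, $a$ and $\delta$.*

Part 2 bounds, from one dataset, the prediction error that the learner would have after training on a new dataset. For fixed $K$ and $\epsilon$, the number of fits that it needs does not grow with $N$.

The next theorem shows that both terms in the bound on $\mathrm E|I|$ are necessary, and so are the negative weights. All three lower bounds hold in the simple regular problem of Example 1 below.

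**Theorem 3** *Let $a>1$. There are $c>0$ and $N_0$, depending only on $a$, with the following property. Let $N\ge N_0$ and $1\le m\le N/2$, and take any refitting procedure that is honest at level $1-\alpha\ge3/4$. In the problem of Example 1, its expected length is*

1. *at least $c$, if it uses only nonnegative weights;*
2. *at least $c\rho$, whatever weights and number of fits it uses;*
3. *at least $c(\rho+\sqrt\rho\,B^{-a/K})$, if it uses at most $B$ fits.*

Example 1 satisfies (C.2) for every $M\ge1/4$. The four statements in Sect. 1 therefore follow from Theorems 1–3, because $\rho$ is of order $N^{-1/2}$ for fixed $K$ and $a$ can be taken arbitrarily close to one.

The training loss may be unbounded at the cost of a logarithmic factor. Suppose that prediction error is still measured by $\Psi\in[0,1]$, but that $\hat\theta_\lambda$ minimizes

$$\sum_{z\in S}\Psi_0(z;\theta)+\mathrm{pen}(\theta)+\lambda\sum_{z\in T}\Psi(z;\theta).\tag{3}$$

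**Proposition 1** *Suppose that $\Psi_0\ge0$, that $\int e^{\Psi_0(z;\theta)}\mathrm dF(z)\le2$ for every $\theta$, that the penalty is bounded below, and that the minima of* (3) *are attained. Let $b=\log\{20N^2(B+1)/\delta\}$. In the construction of* (2), *replace each $e_j(\pm\lambda_i)$ by $e_j(\pm b\lambda_i)$, and move $I^\pm$ outward by $1/N$. The resulting interval contains $\mu_n$ with probability at least $1-9\delta$. Under* (C.2), *its expected length is at most $Cb(\rho+\sqrt\rho\,B^{-a/K})$.*

Any known uniform sub-exponential bound on $\Psi_0$ can be put in this form by rescaling the training criterion, which does not change the learner.

## 4 Examples

*Example 1* (A learner that memorizes) Let $F$ be uniform on $[0,1]$. Let $\Theta$ consist of the functions $\theta:[0,1]\to[-1/2,1/2]$ with finite support, and put

$$\Psi(z;\theta)=\tfrac12-\theta(z),\qquad \mathrm{pen}(\theta)=2\sum_z\theta(z)^2.$$

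The observations are almost surely distinct. The unique fit equals $w_i/4$, truncated to $[-1/2,1/2]$, at $z_i$, and it is zero elsewhere. Hence $\mu_n=1/2$ and $|e(\lambda)-1/2|\le|\lambda|/4$, so (C.2) holds with $M=1/4$. The training error is $1/4$ at every sample size. Regularity therefore does not require the training error to be consistent.

*Example 2* (VC classes and neural networks) Let $\mathrm{pen}=0$, and suppose that for every $k$,

$$\mathrm E\sup_\theta\Big|\frac1k\sum_{i=1}^k\Psi(z_i;\theta)-R(\theta)\Big|\le\frac{c_0}{\sqrt k}.$$

This holds for the misclassification loss on a VC class. It also holds for the rescaled squared error of a sigmoidal network of fixed size, with bounded data and a compact parameter set. The minimizer of $R$ need not be unique or have a nonsingular Hessian.

Let $d_S$ and $d_T$ be the suprema above for $S$ and $T$. For $|\lambda|\le1/2$, the weighted criterion divided by $n+\lambda m$ is uniformly within $2d_S+d_T$ of $R$. Thus

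$$|e(\lambda)-\inf R|\le4d_S+3d_T.$$

By the bounded differences inequality (4) in the Appendix, the log moment generating function of the right side is at most $7c_0x/\sqrt m+25x^2/(8m)$. This gives (C.2).

*Example 3* (High-dimensional linear regression) Let $Y=X^T\theta^*+\sigma_0\varepsilon$, where $X\sim N(0,\Sigma)$ in $\mathbb R^d$ and $\varepsilon\sim N(0,1)$ are independent. Assume that $\|\Sigma\|\le1$, and that $d/N$, $\sigma_0$ and $\|\theta^*\|$ are at most $c_0$. Let $\Theta$ be the closed ball of radius $c_0$. The penalty is $N\tau\|\theta\|^2/2$ plus any continuous convex function, such as an $\ell_1$ penalty. Let

$$\Psi=\psi(Y-X^T\theta),\qquad \Psi_0=\psi_0(Y-X^T\theta),$$

where $0\le\psi\le1$ and $|\psi''|,|\psi_0''|,|\psi_0'(0)|\le1$. These bounds imply $|\psi'|\le\sqrt2$. We consider two cases.

- $\psi_0=\psi$, for example the robust loss $1-e^{-r^2/2}$, and $\tau$ exceeds a constant depending on $c_0$. Theorem 2 applies.
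- $\psi_0$ is convex and $\tau>0$ is arbitrary. This includes ridge and elastic net regression on $\Theta$, to which Proposition 1 applies after rescaling.

We verify (C.2) in both cases, with constants depending only on $c_0$ and $\tau$. The residual vector is $Wv(\theta)$, where $W$ is an $N\times(d+1)$ standard Gaussian matrix and $v(\theta)=(\Sigma^{1/2}(\theta^*-\theta),\sigma_0)$. The set $\mathcal W=\{\|W\|\le c_1\sqrt N\}$ has probability at least $1-e^{-N}$ for a suitable $c_1$ (Vershynin 2018, Theorem 4.4.5). On $\mathcal W$, the criterion at $\lambda=0$ is strongly convex with modulus $N\tau/2$; in the first case $\tau\ge2c_1^2$ suffices. Adding a function with Lipschitz constant $\Gamma$ therefore moves the minimizer by at most $4\Gamma/(N\tau)$.

The last term of (3) has Lipschitz constant at most $C|\lambda|\sqrt{Nm}$. It moves the residual vector by at most $C|\lambda|\sqrt m$, so

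$$|e(\lambda)-e(0)|\le C|\lambda|\quad\text{on }\mathcal W.$$

Replacing $W$ by another $W'\in\mathcal W$ changes the gradient of the training loss by at most $C\sqrt N\|W-W'\|$, uniformly on $\Theta$. The fitted residual vector then moves by at most $C\|W-W'\|$. Hence $e(0)$ is Lipschitz on $\mathcal W$ in the Frobenius norm, with constant $C/\sqrt m$.

Extend $e(0)$ from $\mathcal W$ to a $[0,1]$-valued function with the same Lipschitz constant, and let $\mu^*$ be its mean. Gaussian concentration (Boucheron et al. 2013, Theorem 5.5) gives

$$\mathrm E\exp\{x|e(\lambda)-\mu^*|\}\le2\exp(Cx|\lambda|+Cx^2/m)+e^{x-N}.$$

Since $x-N\le x^2/(4N)$, condition (C.2) follows. For small $|\lambda|$, the criterion (3) remains strongly convex on $\mathcal W$, so the fits with negative weights are convex programs.

## 5 Discussion

The weight on the validation fold was introduced to correct a bias. Once both signs are allowed, it also gives finite-sample inference about the learner itself. For minimizers of a bounded loss, the requirement that $N$ be many times $n$ is replaced, in regular problems, by $N-n\gg\sqrt N$. This does not conflict with Luo and Barber (2024), because a fit with negative weights is not a run of the learner on any dataset.

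The proof of Theorem 3 explains the role of the sign. A model may contain parameters that fit the training data almost as well as the minimizer but predict worse. They may lose in every resample of the observed data and still win on a new dataset. A negative weight rewards their poor validation performance and so exposes them.

The target is the expected error at the training size $n$ of the folds. This restriction cannot be removed for honest refitting procedures: the proof of Theorem 3, part 2, also applies to $m=0$ with $\rho=1$.

The theorems require global minimization. If every fit is within $\zeta$ of the minimum in (1), the proof of Lemma 1 shows that the interval of Theorem 1 keeps its coverage after each limit is moved outward by $2\zeta/(\lambda m)$. Nothing is claimed for local minima of unknown quality.

The constants are conservative, and we have made no numerical study. For $N=10^6$, $K=5$ and 95% coverage, the margin in Theorem 1 is about $0.012/\lambda$ for small $\lambda$. The constants in Theorem 2 are larger, and its main purpose is to identify the optimal rates. Calibrating it for moderate samples remains open.

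## Appendix: Proofs

We use the following facts from Boucheron et al. (2013). If a function $f$ of $k$ independent variables changes by at most $c$ when one variable is replaced, then

$$\log\mathrm E\,e^{x(f-\mathrm Ef)}\le x^2kc^2/8\qquad(x\in\mathbb R).\tag{4}$$

For a positive function $f$ of independent variables, put $\mathrm{Ent}(f)=\mathrm E(f\log f)-\mathrm Ef\log\mathrm Ef$. Entropy is subadditive: $\mathrm{Ent}(f)\le\sum_i\mathrm E\,\mathrm{Ent}_i(f)$, where $\mathrm{Ent}_i$ acts on the $i$th variable only. We also use Chernoff's bound: a sum of independent $[0,1]$-valued variables with total mean $y$ is below $y/2$ with probability at most $e^{-y/8}$.

### A.1 Proof of Theorem 1

For a sample $S$ and $\lambda\neq0$, put

$$Q(\theta)=\sum_{z\in S}\Psi(z;\theta)+\mathrm{pen}(\theta),\qquad V_t(S)=\inf_\theta\{Q(\theta)+tR(\theta)\},\qquad u_\lambda(S)=\frac{V_{\lambda m}(S)-V_0(S)}{\lambda m}.$$

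The function $u_\lambda$ is symmetric in the observations and takes values in $[0,1]$.

**Lemma 1** *Assume* (C.1), *and let $\lambda>0$.*

(a) $u_\lambda(S)\le s_n\le u_{-\lambda}(S)$.

(b) *Replacing one observation changes $u_{\pm\lambda}(S)$ by at most $2/(\lambda m)$.*

(c) *For $x\ge0$, both $\exp[x\{u_{-\lambda}(S)-e(-\lambda)\}]$ and $\exp[x\{e(\lambda)-u_\lambda(S)\}]$ have conditional expectation at most $\exp\{x^2/(8m)\}$ given $S$.*

*Proof* Put $t=\lambda m$. Evaluating at $\hat\theta_0$ gives $V_{\pm t}\le V_0\pm ts_n$, which is (a). Replacing one observation changes $Q$ uniformly by at most one. It therefore changes each of $V_0$ and $V_{\pm t}$ by at most one, which gives (b).

For (c), fix $S$ and $\zeta>0$, and choose $\theta'$ with $Q(\theta')-tR(\theta')\le V_{-t}+t\zeta$. Let $R_T$ be the average loss on $T$. Since $\hat\theta_{-\lambda}$ minimizes $Q-tR_T$,

$$V_0-t\,e(-\lambda)\le Q(\hat\theta_{-\lambda})-tR_T(\hat\theta_{-\lambda})\le Q(\theta')-tR_T(\theta').$$

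It follows that

$$u_{-\lambda}(S)-e(-\lambda)\le\zeta+R(\theta')-R_T(\theta').$$

The point $\theta'$ does not depend on $T$. Apply (4) to $R_T(\theta')$ and let $\zeta\to0$. The second bound is obtained in the same way from $Q+tR$. ∎

Lemma 1 is symmetric in the two signs. From now on we prove the statements about upper limits; those about lower limits follow by changing signs.

By (b), (c) and (4), for $x\ge0$,

$$\mathrm E\exp[x\{\mathrm Eu_{-\lambda}-e(-\lambda)\}]\le\exp\{x^2\sigma^2(\lambda)/2\}.$$

By Jensen's inequality, the same bound holds for the average over folds. Markov's inequality gives

$$\Pr\Big\{\mathrm Eu_{-\lambda}>e(-\lambda)+\sigma(\lambda)\sqrt{2\log(1/\delta)}\Big\}\le\delta.\tag{5}$$

Since $\mu_n\le\mathrm Eu_{-\lambda}$ by (a), coverage follows.

The length bound is trivial if $\rho=1$. If $\rho<1$, then $1/m\le\rho$ and $\sigma^2(\sqrt\rho)\le2\rho$. Condition (C.2) with $x=\sqrt m$, together with Jensen's inequality, gives

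$$\mathrm E|e(\pm\sqrt\rho)-\mu^*|\le3M\sqrt\rho.\tag{6}$$

These bounds prove the last claim. ∎

### A.2 An inequality for subsampling

The next lemma shows that an exponential moment computed over subsamples is rarely much smaller than its population counterpart. Write $\|G\|_r=(\mathrm EG^r)^{1/r}$ for $r\ne0$, and $\|G\|_0=\exp(\mathrm E\log G)$.

**Lemma 2** *Let $G>0$ be a symmetric function of $n$ observations. Suppose that replacing one observation changes $\log G$ by at most $\eta\le1$. Let $\bar G$ be the average of $G$ over all subsamples of size $n$ from $\mathcal D$. If $p,q>0$ and $p+q\le e^{-7\eta}m/N$, then*

$$\|\bar G\|_{-q}\ge\|G\|_p.$$

Mossel et al. (2013) prove inequalities of this form for operators that replace observations by fresh ones. We follow their method of moving the exponent by means of an entropy bound. The exponential steepness inequality of Grimmett and Piza (1997) is a related statement for monotone events. The empirical bounds of Maurer and Pontil (2018) do not suffice here, because they need small second-order differences, which optimal values need not have.

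*Proof* We begin with one variable. Let $Y$ take values in an interval of length $\eta$, and put $\phi(r)=\log\|e^Y\|_r$. Differentiation gives

$$\phi'(r)=\frac{\mathrm{Ent}(e^{rY})}{r^2\,\mathrm Ee^{rY}}=\int_0^1x\,\mathrm{Var}_{xr}(Y)\,\mathrm dx,$$

where $\mathrm{Var}_s$ is the variance under the law tilted by $e^{sY}$. For $|s|\le1$, the tilted density lies in $[e^{-\eta},e^\eta]$. Hence

$$\tfrac12e^{-\eta}\,\mathrm{Var}(Y)\le\phi'(r)\le\tfrac12e^{\eta}\,\mathrm{Var}(Y)\qquad(|r|\le1).\tag{7}$$

Here and below, the case $r=0$ follows by continuity.

For $n\le k\le N$, let $G_k$ be the average of $G$ over the subsamples of size $n$ from $z_1,\dots,z_k$. Put $\Lambda_k(r)=\log\|G_k\|_r$ and $\kappa=e^{-7\eta}$. We claim that, for $n\le k<N$ and $-1\le r<1$,

$$\Lambda_{k+1}(r)\ge\Lambda_k(r'),\qquad r'=r+\frac{\kappa(1-r)}{k+1}.\tag{8}$$

Let $g=\log G_k$. It is symmetric, and it changes by at most $\eta$ when one argument is replaced. Let $v$ be the conditional variance of $g$ given all arguments but the first, and put

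$$\mathcal E(r)=\mathrm E(ve^{rg})/\mathrm Ee^{rg}.$$

*The cost of raising the exponent.* Subadditivity of entropy, symmetry and (7) give $\Lambda_k'(s)\le\frac k2e^\eta\mathcal E(s)$ for $|s|\le1$. The range of $g$ has length at most $k\eta$, and $r'-r\le2/(k+1)$. Thus $\mathcal E(s)\le e^{2\eta}\mathcal E(r)$ for $r\le s\le r'$. Integrating, we obtain

$$\Lambda_k(r')-\Lambda_k(r)\le e^{-4\eta}\,\frac{(1-r)k}{2(k+1)}\,\mathcal E(r).\tag{9}$$

*The gain from one more observation.* Let $g_i$ be $g$ evaluated at $z_1,\dots,z_{k+1}$ with $z_i$ deleted. Then $G_{k+1}=(k+1)^{-1}\sum_ie^{g_i}$. Any two of these samples differ in one observation, so the $g_i$ lie in an interval of length $\eta$. Let $\omega$ be their empirical variance, and put

$$H=\frac1{k+1}\sum_ie^{rg_i},\qquad J=\frac{1-r}2\,e^{-\eta}\omega\in[0,\eta].$$

Apply (7) to the empirical distribution of the $g_i$ and integrate from $r$ to $1$. This gives

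$$\log G_{k+1}\ge r^{-1}\log H+J.$$

Let $\tilde{\mathrm E}$ be expectation under the density $H/\mathrm EH$. Since $\mathrm EH=\mathrm Ee^{rg}$, for either sign of $r$ we get

$$\Lambda_{k+1}(r)-\Lambda_k(r)\ge r^{-1}\log\tilde{\mathrm E}e^{rJ}\ge e^{-\eta}\,\tilde{\mathrm E}J.$$

For the last inequality, note that the middle term is the average over $x\in[0,1]$ of the mean of $J$ under the tilt $e^{xrJ}$. Each tilted density is at least $e^{-\eta}$.

Given $z_3,\dots,z_{k+1}$, the variables $g_1$ and $g_2$ are independent and identically distributed. Moreover,

$$H\ge e^{-\eta}e^{rg_1}\ge e^{-2\eta}\,\mathrm E(e^{rg_1}\mid z_3,\dots,z_{k+1}).$$

By symmetry, therefore,

$$\mathrm E(H\omega)=\frac k{2(k+1)}\,\mathrm E\{H(g_1-g_2)^2\}\ge e^{-2\eta}\frac k{k+1}\,\mathrm E(ve^{rg}).$$

Consequently $\Lambda_{k+1}(r)-\Lambda_k(r)$ is at least the right side of (9). This proves (8).

*Iteration.* Start from $r=-q$ and apply (8) for $k=N-1,\dots,n$. We obtain $\Lambda_N(-q)\ge\Lambda_n(r_*)$, where

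$$1-r_*=(1+q)\prod_{j=n+1}^N(1-\kappa/j).$$

The product is convex in $\kappa\in[0,1]$, equals $1$ at $\kappa=0$, and equals $n/N$ at $\kappa=1$. It is therefore at most $1-\kappa m/N$. Hence $r_*\ge\kappa m/N-q\ge p$. Since $\Lambda_n$ is nondecreasing, the lemma follows. ∎

### A.3 Proof of Theorem 2

*Coverage.* If $\epsilon=1$, Theorem 1 applies. Suppose that $\epsilon<1$, and write $\beta=\sqrt N$, $u=u_{-\lambda_2}$ and $u'=u_{-\lambda_1}$. Choose $c$ with $\Pr(u>c)\le\epsilon\le\Pr(u\ge c)$, and put

$$G=\exp\{\beta\min(u,c)\},\qquad \nu=\mathrm E\min(u,c).$$

By the choice of $c$ and by Jensen's inequality,

$$\|G\|_p\ge\epsilon^{1/p}e^{\beta c},\qquad \|G\|_p\ge e^{\beta\nu}.\tag{10}$$

By Lemma 1(b), replacing one observation changes $\log G$ by at most $2\beta/(\lambda_2m)=\eta$. Also $p+q=e^{-7\eta}/K$. Lemma 2 and Markov's inequality show that, except with probability $\delta$,

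$$\bar G\ge\delta^{1/q}\|G\|_p.\tag{11}$$

Let $S_j$ be the training part of the $j$th split. Given $\mathcal D$, the variables $e^{-\beta c}G(S_j)$, $j=1,\dots,B$, are independent and lie in $[0,1]$. On the event (11), their total mean is at least $B\delta^{1/q}\epsilon^{1/p}=8\log(1/\delta)$. By Chernoff's bound, except with a further probability $\delta$,

$$\frac1B\sum_{j=1}^BG(S_j)\ge\frac12\delta^{1/q}\|G\|_p.\tag{12}$$

Write $e_j$ for $e_j(-\lambda_2)$. Since $G\le e^{\beta u}$, the Cauchy–Schwarz inequality gives

$$\frac1B\sum_jG(S_j)\le\Big(\frac1B\sum_je^{2\beta e_j}\Big)^{1/2}\Big(\frac1B\sum_je^{2\beta\{u(S_j)-e_j\}}\Big)^{1/2}.$$

By Lemma 1(c) and Markov's inequality, the second factor is at most $\delta^{-1/2}e^{\beta^2/(4m)}$, except with probability $\delta$. Combining this with (12), we have, with probability at least $1-3\delta$,

$$\|G\|_p\le\exp(\beta I_2^+).\tag{13}$$

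The first inequality of (10) now gives $c\le I_2^++h'$. Since $\Pr(s_n>c)\le\Pr(u>c)\le\epsilon$, this proves the upper half of part 2. The second inequality of (10) gives $\nu\le I_2^+$.

It remains to account for the upper tail of $u$. Choose $\chi(S)\in[0,1]$ with $\chi=1$ on $\{u>c\}$, $\chi=0$ on $\{u<c\}$ and $\mathrm E\chi=\epsilon$. By Lemma 1(a),

$$\mu_n\le\mathrm E\{(1-\chi)u\}+\mathrm E(\chi u').\tag{14}$$

The first term equals $\nu-\epsilon c$, which is at most $(1-\epsilon)\nu$ because $\nu\le c$. For the second term, apply Jensen's inequality under the density $\chi/\epsilon$, and then (4). For $x\ge0$,

$$\exp\big[x\{\epsilon^{-1}\mathrm E(\chi u')-\mathrm Eu'\}\big]\le\epsilon^{-1}\exp\{x^2\sigma^2(\lambda_1)/2\}.$$

Optimizing over $x$ yields

$$\epsilon^{-1}\mathrm E(\chi u')\le\mathrm Eu'+\sigma(\lambda_1)\sqrt{2\log(1/\epsilon)}.$$

By (5), the right side is at most $I_1^+$, except with probability $\delta$. Thus $\mu_n\le I^+$ with probability at least $1-4\delta$. Adding the failure probabilities for the lower limits proves parts 1 and 2.

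*Length.* We may assume $\rho<1$, so that $\rho=K/\sqrt N$. Then $h$ and $\lambda_2$ are at most $C\rho$, and $h'\le2\rho\log(1/\epsilon)$. For real numbers $y_j$,

$$\Big|\log\frac1B\sum_je^{y_j}\Big|\le\log\frac1B\sum_je^{|y_j|}.$$

Jensen's inequality and (C.2) therefore give

$$\mathrm E|I_2^\pm-\mu^*|\le h+\frac M{2\beta}\Big(1+2\beta\lambda_2+\frac{4\beta^2}m\Big)\le C\rho.$$

This proves the length bound for the interval in part 2. By (6),

$$\epsilon\,\mathrm E|I_1^\pm-\mu^*|\le C\sqrt\rho\;\epsilon\Big\{1+\sqrt{\log(1/\epsilon)}\Big\}\le C\sqrt\rho\;\epsilon^{2a/(1+a)}.$$

The ratio $p/q$ depends only on $a$, so $\epsilon\le CB^{-p}$. The last expression is thus at most $C\sqrt\rho\,B^{-a/K}$, which proves part 3. ∎

### A.4 Proof of Theorem 3

We enlarge the model of Example 1 by parameters that sometimes win on a new sample but are unlikely to appear in any requested fit. Changing a learner on a hidden event is the method of Kim and Barber (2023) and Luo and Barber (2024). Here the changed learner must remain an exact minimizer, and the change must stay hidden under signed weights.

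*The enlarged problem.* Take a function $\xi:[0,1]\to\{-1,0,1\}$, a threshold $\ell$ and $0<\Delta\le1/5$. Write $\xi(A)=\sum_{z\in A}\xi(z)$. For each set $A\subset[0,1]$ of $n$ points, add a parameter $\theta_A$ with

$$\Psi(z;\theta_A)=\begin{cases}1/4,&z\in A,\\ 1/2+\Delta,&z\notin A,\end{cases}\qquad \mathrm{pen}(\theta_A)=\frac n8+\frac{\ell-\xi(A)}{64}.$$

For given data and weights, the criterion takes finitely many values on the new parameters. Hence (C.1) still holds.

For a training sample $S$, the criterion at $\theta_S$ exceeds the old minimum by $\{\ell-\xi(S)\}/64$. All old parameters have risk $1/2$, and all new ones have risk $1/2+\Delta$. The expected prediction error in the enlarged problem therefore satisfies

$$\mu_n'\ge\tfrac12+\Delta\Pr\{\xi(S)>\ell\}.\tag{15}$$

*When the enlargement is invisible.* Regard a weight vector as a function $w(z)$ that vanishes outside $\mathcal D$. Let $A_w=\{z:w(z)>1/2\}$. By a fixed rule, add or delete as few observations as possible to turn $A_w$ into a set $S_w\subset\mathcal D$ of size $n$. We claim that the two problems have the same fit at $w$ whenever

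$$\xi(S_w)<\ell-128m\Delta^2.\tag{16}$$

If $w\ge0$, we claim that $\xi(S_w)<\ell$ suffices.

The old minimum is $\sum_zf_0(w(z))$, where

$$f_0(y)=\min_{|x|\le1/2}\{y(1/2-x)+2x^2\}.$$

The criterion at $\theta_A$ exceeds it by

$$\sum_{z\in A}f_1(w(z))+\sum_{z\in\mathcal D\setminus A}f_2(w(z))+\frac{\ell-\xi(A)}{64},\tag{17}$$

where $f_1(y)=y/4+1/8-f_0(y)$ and $f_2(y)=(1/2+\Delta)y-f_0(y)$. Both functions are convex. On $[-2,2]$ they equal $(y-1)^2/8$ and $\Delta y+y^2/8$, respectively. Hence, for all real $y$,

$$f_1(y)\ge\tfrac1{32}\mathbf 1(y\le\tfrac12),\qquad f_2(y)\ge\tfrac1{32}\mathbf 1(y>\tfrac12)-2\Delta^2\,\mathbf 1(y<0).$$

Each point of $A\setminus\mathcal D$ contributes $f_1(0)=1/8\ge1/32+2\Delta^2$. Also $|\mathcal D\setminus A|-|A\setminus\mathcal D|=m$. The two sums in (17) are therefore together at least

$$\tfrac1{32}|A\triangle A_w|-2m\Delta^2,$$

and the last term can be omitted if $w\ge0$.

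Since $|A_w\triangle S_w|=\big||A_w|-n\big|\le|A\triangle A_w|$, we have $\xi(A)\le\xi(S_w)+2|A\triangle A_w|$. Thus (17) is at least $\{\ell-\xi(S_w)-128m\Delta^2\}/64$ for every $A$, again without the last term if $w\ge0$. This proves both claims.

*Coupling.* Run the procedure on both problems with the same data and the same auxiliary randomness. Let $\Omega$ be the event that every weight vector requested in the run on Example 1 satisfies the relevant sufficient condition above. On $\Omega$ the two runs coincide. If $\Pr(\Omega)\ge3/4$, honesty implies that the interval in Example 1 contains both $1/2$ and $\mu_n'$ with probability at least $3/4-2\alpha\ge1/4$. By (15), its expected length is then at least

$$\tfrac14\Delta\Pr\{\xi(S)>\ell\}.\tag{18}$$

*Parts 1 and 2.* Put $k=\rho\sqrt N$ and $\ell=k^2/2+3k$, and let $\xi$ be the indicator of $[0,\rho^2/2]$. Take $\Delta=1/5$ for part 1. For part 2 take $\Delta=\rho/12$, so that $128m\Delta^2\le m\rho^2\le k$.

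The count $\xi(\mathcal D)$ has mean $k^2/2$ and variance at most $k^2/2$. By Chebyshev's inequality, $\xi(\mathcal D)<\ell-k$ with probability at least $7/8$. Since $\xi(S_w)\le\xi(\mathcal D)$ for every $w$, we get $\Pr(\Omega)\ge7/8$.

The count $\xi(S)$ is binomial with success probability at most $1/2$. Its mean is at least $k^2/2-k/2$, and its variance is at least $k^2/8\ge1/4$. So $\ell$ lies at most ten standard deviations above the mean.

Every sequence of such binomial variables with $n\to\infty$ has a subsequence that converges, after standardization, to a normal law or a standardized Poisson law. Both laws give positive mass to $(10,\infty)$. Hence $\Pr\{\xi(S)>\ell\}$ is bounded below by a positive absolute constant for all large $N$, uniformly in $m$. Parts 1 and 2 follow from (18).

*Part 3.* In view of part 2, we may assume that $\rho<1$ and $B^{-a/K}\ge\sqrt\rho$, and it suffices to prove the bound $c\sqrt\rho\,B^{-a/K}$. Take

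$$\Delta=\frac{\sqrt\rho}{12},\qquad \ell=\sqrt{\frac{2n}K\log(8B)}+4\sqrt N.$$

Then $128m\Delta^2\le\sqrt N$.

First attach independent fair signs $\xi(z_i)$ to the observations. They are independent of the run on Example 1, and hence of its at most $B$ sets $S_w$. By (4), $\Pr\{\xi(\mathcal D)\ge3\sqrt N\}\le e^{-9/2}$. Each difference $\xi(S_w)-(n/N)\xi(\mathcal D)$ is a linear combination of the signs whose squared coefficients sum to $n/K$. By Hoeffding's inequality, it reaches $\ell-4\sqrt N$ with probability at most $1/(8B)$. Thus (16) holds for all requests with probability at least $7/8-e^{-9/2}>3/4$.

To obtain a deterministic function $\xi$, let $\xi_j(z)=\pm1$ according to the $j$th binary digit of $z$. The vectors $(\xi_j(z_1),\dots,\xi_j(z_N))$, $j\ge1$, are independent and uniform on $\{-1,1\}^N$. Almost surely, every sign pattern therefore has limiting frequency $2^{-N}$. By dominated convergence, the average of $\Pr(\Omega)$ over the first $j$ of these functions converges to the probability under independent signs. Some $\xi_j$ consequently has $\Pr(\Omega)\ge3/4$, and we take it as $\xi$.

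For this choice, $\xi(S)$ is a sum of $n$ independent fair signs. Put $x=\ell/\sqrt n$. Then

$$x\le\sqrt{2K^{-1}\log B}+8=O(\sqrt{\log N}),$$

where the last bound uses $B^{-a/K}\ge\sqrt\rho\ge N^{-1/4}$. Let $\Phi$ be the standard normal distribution function. Cramér's theorem (Feller 1971, Sect. XVI.7) states that $\Pr\{\xi(S)>x\sqrt n\}/\{1-\Phi(x)\}\to1$ uniformly for $0\le x=o(n^{1/6})$. For $a>1$ and $y\ge0$, we have $1-\Phi(y+8)\ge c\,e^{-ay^2/2}$ with $c>0$ depending only on $a$. Hence $\Pr\{\xi(S)>\ell\}\ge cB^{-a/K}$ for large $N$, and (18) completes the proof. ∎

### A.5 Proof of Proposition 1

Divide (3) by $b$, so that the weights on $T$ are again $\pm\lambda_1$ and $\pm\lambda_2$. Define $V_t$ and $u_\lambda$ from the rescaled training criterion. Parts (a) and (c) of Lemma 1 remain true, because their proofs do not use a bound on the training loss. We restore (b) by modifying $u_\lambda$ on a set of small probability.

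Call $S$ *good* if $V_t(S)-V_t(S\setminus A)\le|A|$ for every subsample $A\subset S$ and all five values $t\in\{0,\pm\lambda_1m,\pm\lambda_2m\}$. Condition on $S\setminus A$, and evaluate the criterion for $S$ at a near-minimizer for $V_t(S\setminus A)$. This gives

$$\mathrm E\exp[b\{V_t(S)-V_t(S\setminus A)\}]\le2^{|A|}.$$

The probability $\gamma$ that $S$ is not good therefore satisfies

$$\gamma\le5\sum_{k\ge1}\binom nk(2e^{-b})^k\le20ne^{-b}\le\frac{\delta}{N(B+1)}.$$

Since $\Psi_0\ge0$, we also have $V_t(S)\ge V_t(S\setminus A)$. If two good samples differ in $k$ observations, comparison with their common part shows that their values of $V_t$ differ by at most $k$. For $\lambda\in\{\pm\lambda_1,\pm\lambda_2\}$, define

$$\tilde u_\lambda(S)=\min\Big[1,\ \inf_{S'\text{ good}}\Big\{u_\lambda(S')+\frac{2\,d_H(S,S')}{|\lambda|m}\Big\}\Big],$$

where $d_H$ is the Hamming distance. This function is symmetric, takes values in $[0,1]$, satisfies (b), and equals $u_\lambda$ on good samples. Put $\tilde e(\lambda)=e(\lambda)$ if $S$ is good, and $\tilde e(\lambda)=\tilde u_\lambda(S)$ otherwise. The pair $(\tilde u,\tilde e)$ satisfies (c).

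The coverage proof in Sect. A.3 now applies to this pair. The only change is an additional term $\gamma\le1/N$ in (14), because (a) may fail on samples that are not good. With probability at least $1-\delta$, all $B+1$ training parts are good, and then the intervals computed from $e$ and $\tilde e$ agree. The coverage is therefore at least $1-9\delta$.

In the length calculation, (C.2) is applied at $\pm b\lambda_i$ instead of $\pm\lambda_i$. This multiplies the bound by at most $b$, and the added length $2/N$ is at most $2\rho$. ∎
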